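\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\allowdisplaybreaks

\title{Singular values of deformed random band matrices;\\ a corrected limit theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $n\times n$ periodic band matrix with $c_n$ iid centred entries of unit variance in each row. Let $R$ be a deterministic matrix such that the spectral distribution of $RR^*/c_n$ converges to a probability measure $H$. Jana and Soshnikov stated, under further growth, moment and support conditions, that the spectral distribution of $\frac1{c_n}(R+\s X)(R+\s X)^*$ converges to the solution of the Dozier--Silverstein equation. A diagonal $R$ shows that this statement is false. We give a short elementary proof of the conclusion under one extra hypothesis: the spectral measures of $RR^*/c_n$ and $R^*R/c_n$, averaged over $c_n$ consecutive coordinates, are close to $H$ at most locations. The proof needs only $c_n\to\infty$ and two moments, and it gives almost sure convergence. For compactly supported $H$, the extra hypothesis is necessary as soon as the conclusion holds for two values of $\s>0$.
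\end{abstract}

\section{Introduction}

Random band matrices model disordered systems in which only nearby sites interact. For a non-Hermitian band matrix, the usual way to the eigenvalues goes through the singular values of its deterministic shifts. See \cite{JJLO, Han1, Han2} for proofs of the circular law along these lines, and \cite{LP} for the singular values without a shift.

This paper concerns the empirical spectral distribution (ESD) of $\frac1{c_n}(R+\s X)(R+\s X)^*$. Here $X$ is a periodic random band matrix of bandwidth $b_n$, $c_n=2b_n+1$, and $R$ is deterministic. For a full matrix $X$, Dozier and Silverstein \cite{DS} showed that the limit is determined by the limiting ESD $H$ of $RR^*/c_n$ through an integral equation. Jana and Soshnikov \cite[Theorems 2.3 and 2.4]{JS} stated that the same equation holds when $X$ and $R$ are band matrices and $H$ has compact support. They assume either a Poincar\'e inequality and $c_n\gg(\log n)^2$, or at least four moments and $c_n\gg\sqrt n$.

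Those statements cannot be proved as they stand, because they are false (Proposition \ref{prop:counter}). Each row of $X$ involves only $c_n$ consecutive coordinates, so the limit depends on where the singular vectors of $R$ are located. In the proof of \cite[Proposition 7.1]{JS}, the diagonal entries of a resolvent are taken to have equal expectations because the entries of $X$ are iid. A general $R$ destroys this symmetry. We therefore add a hypothesis on $R$, which we call local homogeneity. Under it we prove the conclusions of both theorems at once, for every $b_n\to\infty$ and with two moments. Among the sequences $R$ allowed in \cite{JS}, the locally homogeneous ones are exactly those for which the conclusion holds for all $\s>0$. They include the scalar shifts needed for the circular law.

For general $R$ the scalar equation has to be replaced by a system of equations. Such systems are well known. They appear in the work of Girko \cite{Girko}, Shlyakhtenko \cite{Shl}, Hachem, Loubaton and Najim \cite{HLN}, and Bigot and Male \cite{BM}, and we claim no novelty for the system in Theorem \ref{thm:general}. The proofs in \cite{JS} and \cite{HLN} follow \cite{DS}, where a whole column of $R+\s X$ is removed. In \cite{JS} this produces five error terms built from eight quadratic forms, with random denominators, and the two theorems need separate concentration arguments. A more recent route, used for scalar shifts in \cite{Han1}, compares the matrix with a Gaussian one \cite{BvH} and then with an operator from free probability \cite{BBvH}.

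The proof below consists of a three-term resolvent identity, a martingale variance bound and a contraction. It needs no random denominators, no truncation of $R$, no bound on the norm of $R$ or $X$, and no comparison with another ensemble. Its framework is borrowed. The error matrix in Proposition \ref{prop:row} is the standard one in work on the matrix Dyson equation, where it is estimated by cumulant expansion \cite{HKR, Erdos}. Working far from the real axis and continuing analytically is classical; see \cite{Pastur}. Martingales for resolvents go back to Girko \cite{Girko}, and the rank bound for partial traces is taken from \cite{BG}, as in \cite{JS}.

The simplification comes from two changes to these devices. First, we remove only the noise from a row and leave $R$ in place. Second, we apply the martingale bound to all partial traces together, as one vector. This gives an average variance of order $1/c_n$, where treating them one at a time gives the bound $n/c_n^2$ of \cite{JS}.

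Section \ref{sec:main} contains the model and the statements. The convergence theorems are proved in Section \ref{sec:proof}, using two concentration results from Section \ref{sec:conc} and standard tools from Section \ref{sec:app}. The remaining sections are not needed for that proof. Section \ref{sec:counter} verifies the counterexample, Section \ref{sec:nec} proves the necessity of the extra hypothesis, and Section \ref{sec:nonper} treats non-periodic bands with $b_n=o(n)$.

\section{Main Results}\label{sec:main}

\begin{dfn}[Periodic band matrix]
Let $c_n=2b_n+1\le n$. The $j$th \emph{window} is
\[
I_j=\{1\le k\le n:\ \min(|j-k|,\,n-|j-k|)\le b_n\}.
\]
An $n\times n$ matrix is a periodic band matrix of bandwidth $b_n$ if its $(j,k)$ entry vanishes for $k\notin I_j$.
\end{dfn}

Thus $|I_j|=c_n$, and $k\in I_j$ if and only if $j\in I_k$. Write $\mu_P$ for the ESD of a Hermitian matrix $P$, and $\C^+=\{z:\Im z>0\}$. For each $n$, let $X=(x_{jk})$ be a periodic band matrix of bandwidth $b_n$, and let $R$ be a deterministic $n\times n$ matrix, not necessarily banded. Our assumptions are:
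\begin{itemize}
\item[(a)] $b_n\to\infty$;
\item[(b)] the $x_{jk}$, $k\in I_j$, are independent copies of a complex random variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2=1$;
\item[(c)] $\mu_{RR^*/c_n}$ converges weakly to a probability measure $H$.
\end{itemize}
For fixed $\s>0$, put
\[
Y=\frac{1}{\sqrt{c_n}}(R+\s X),\qquad m_n(z)=\frac1n\tr(YY^*-z)^{-1}.
\]

\begin{dfn}[Local homogeneity]
A sequence $R$ satisfying (c) is \emph{locally homogeneous} if, for both $P=RR^*/c_n$ and $P=R^*R/c_n$, and for every bounded continuous function $f$ on $[0,\infty)$,
\begin{equation}\label{eq:hom}
\frac1n\sum_{j=1}^n\bigg|\frac1{c_n}\sum_{k\in I_j}f(P)_{kk}-\int f\,dH\bigg|\longrightarrow0 .
\end{equation}
\end{dfn}

Without the absolute value, \eqref{eq:hom} is just (c). So (c) implies local homogeneity when $R$ is circulant, and in particular when it is a multiple of the identity, since $f(P)$ then has constant diagonal. It also does so for every $R$ when $c_n/n\to1$.

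\begin{thm}\label{thm:main}
Assume (a)--(c), and let $R$ be locally homogeneous. There is a unique probability measure $\mu$ on $[0,\infty)$ whose Stieltjes transform $m(z)=\int(x-z)^{-1}d\mu(x)$ satisfies
\begin{equation}\label{eq:DS}
m(z)=\int\frac{dH(t)}{\frac{t}{1+\s^2m(z)}-(1+\s^2m(z))z},\qquad z\in\C^+.
\end{equation}
Almost surely $\mu_{YY^*}\to\mu$ weakly. Moreover, for every $\eta>0$,
\[
\sup_{\Im z\ge\eta}|m_n(z)-m(z)|\longrightarrow0
\]
almost surely and in $L^p$ for every $1\le p<\infty$.
\end{thm}

For locally homogeneous $R$, this contains both theorems of \cite{JS}, their almost sure versions, and their extension to $H$ of unbounded support. For $R=0$ and $\s=1$, equation \eqref{eq:DS} reads $zm(1+m)=-1$, and $\mu$ is the Marchenko--Pastur law.

The same proof describes what happens for an arbitrary $R$. Consider the $2n\times2n$ Hermitian matrices
\[
A=\frac1{\sqrt{c_n}}\begin{pmatrix}0&R\\R^*&0\end{pmatrix},\qquad
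V=\frac{\s}{\sqrt{c_n}}\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.
\]
The random entries in row $a$ of $V$ occupy the set $J_a$, where $J_j=n+I_j$ and $J_{n+j}=I_j$ for $1\le j\le n$. For a $2n\times 2n$ matrix $P$, let $\av{P}=\frac1{2n}\tr P$, and let $S[P]$ be the diagonal matrix of window averages,
\[
S[P]_{aa}=\frac1{c_n}\sum_{k\in J_a}P_{kk}.
\]
Let $\mathcal D$ be the set of diagonal $2n\times2n$ matrices whose entries have nonnegative imaginary part.

\begin{thm}\label{thm:general}
Assume (a) and (b), let $R$ be any deterministic sequence, and fix $w$ with $\Im w>\s$. For each $n$ the equation
\begin{equation}\label{eq:MDE}
\Gamma=S\big[(A-w-\s^2\Gamma)^{-1}\big]
\end{equation}
has a unique solution $\Gamma\in\mathcal D$, and $w\,m_n(w^2)-\av{\Gamma}\to0$ almost surely and in $L^1$.
\end{thm}

The last two results explain why Theorem \ref{thm:main} needs its extra hypothesis.

\begin{prop}\label{prop:counter}
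Let $\s=1$ and $b_n=\lfloor n^{3/4}\rfloor$, and let $\xi$ be standard complex Gaussian. Let $R$ be diagonal, with $R_{jj}=0$ for $j\le n/2$ and $R_{jj}=\sqrt{5c_n/3}$ for $j>n/2$. Then all hypotheses of \cite[Theorems 2.3 and 2.4]{JS} hold, with $H=\frac12(\delta_0+\delta_{5/3})$. Along even $n$, however, $\mu_{YY^*}$ converges almost surely to a probability measure whose Stieltjes transform does not satisfy \eqref{eq:DS}.
\end{prop}

\begin{thm}\label{thm:nec}
Assume (a)--(c), with $H$ compactly supported. Suppose that, for each of two different values of $\s>0$, the measure $\E\mu_{YY^*}$ converges weakly to a probability measure whose Stieltjes transform satisfies \eqref{eq:DS}. Then $R$ is locally homogeneous.
\end{thm}

So, for a sequence $R$ allowed in \cite{JS} but not covered by Theorem \ref{thm:main}, the conclusion stated there fails for every $\s>0$ with at most one exception. We do not know whether an exceptional value can occur.

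\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proof}

We write $\|P\|$ for the operator norm and $\|P\|_2=\av{P^*P}^{1/2}$. For diagonal $D$ we put $\|D\|_1=\frac1{2n}\sum_a|D_{aa}|$, so that $\|D\|_1\le\|D\|_2$ and $|\av{DP}|\le\|D\|_1\|P\|$. Since $|J_a|=c_n$, and $k\in J_a$ if and only if $a\in J_k$, we have
\begin{equation}\label{eq:S}
\av{P\,S[P']}=\av{S[P]\,P'},\qquad \av{S[P]}=\av{P},\qquad \|S[P]\|\le\|P\|,\qquad\|S[P]\|_2\le\|P\|_2 .
\end{equation}
Fix $w\in\C^+$, and set
\[
\eta=\Im w,\qquad G=(A+V-w)^{-1},\qquad \eps_n=c_n^{-1/4}+\E\big[|\xi|^2\one_{\{|\xi|>c_n^{1/4}\}}\big].
\]
By (a) and (b), $\eps_n\to0$. The diagonal blocks of $G$ are $w(YY^*-w^2)^{-1}$ and $w(Y^*Y-w^2)^{-1}$, so
\[
\av{G}=w\,m_n(w^2).
\]
Here and in Section \ref{sec:conc}, $K$ denotes a constant depending only on $\s$ and $\eta$. Propositions \ref{prop:var} and \ref{prop:row} show that, for every deterministic matrix $B$,
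\begin{equation}\label{eq:two}
\E\|S[G]-\E S[G]\|_1\le K\eps_n,\qquad \E\big|\av{(V+\s^2S[G])GB}\big|\le K\eps_n\|B\|,
\end{equation}
and that $\av{G}-\E\av{G}\to0$ almost surely.

\subsection{Estimate of $S[G]-\Gamma$}

Let $\Gamma\in\mathcal D$ be deterministic, and put $M=M(\Gamma)=(A-w-\s^2\Gamma)^{-1}$. By Lemma \ref{lem:res}, both $M$ and $G$ have norm at most $1/\eta$. The resolvent identity gives
\[
M-G=M(V+\s^2\Gamma)G .
\]
Choose a deterministic diagonal unitary $U$ with $\av{U\,S[M-\E G]}=\|S[M-\E G]\|_1$, and put $B=S[U]M$. Then $\|B\|\le1/\eta$. By \eqref{eq:S} and the second bound in \eqref{eq:two},
\begin{align*}
\|S[M]-\E S[G]\|_1&=\E\av{S[U](M-G)}\\
&=\E\av{(V+\s^2S[G])GB}+\s^2\,\E\av{(\Gamma-S[G])GB}\\
&\le K\eps_n+\frac{\s^2}{\eta^2}\,\E\|S[G]-\Gamma\|_1 .
\end{align*}
The first bound in \eqref{eq:two} and the triangle inequality now give
\begin{equation}\label{eq:key}
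\Big(1-\frac{\s^2}{\eta^2}\Big)\,\E\|S[G]-\Gamma\|_1\le\|S[M(\Gamma)]-\Gamma\|_1+K\eps_n .
\end{equation}
Note that $|\av{G}-\av{\Gamma}|\le\|S[G]-\Gamma\|_1$. Hence, for $\eta>\s$ and any deterministic sequence $\Gamma\in\mathcal D$,
\begin{equation}\label{eq:crit}
\|S[M(\Gamma)]-\Gamma\|_1\to0\quad\Longrightarrow\quad w\,m_n(w^2)-\av{\Gamma}\to0\ \text{ in $L^1$ and almost surely.}
\end{equation}
Each theorem follows from a choice of $\Gamma$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:main}

Let $\nu$ be the symmetric probability measure on $\R$ whose image under $s\mapsto s^2$ is $H$. Its Stieltjes transform is
\[
h(\omega)=\int\frac{d\nu(s)}{s-\omega}=\int\frac{\omega}{t-\omega^2}\,dH(t),\qquad\omega\in\C^+.
\]
For $\eta>\s$, the map $g\mapsto h(w+\s^2g)$ sends $\{\Im g\ge0\}$ to itself with Lipschitz constant at most $\s^2/\eta^2<1$. So the equation
\begin{equation}\label{eq:g}
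g=h(w+\s^2g)
\end{equation}
has a unique solution $g(w)$ in this half-plane, and $|g(w)|\le1/\eta$.

Take $\Gamma=g(w)I$, and put $\omega=w+\s^2g(w)$. The diagonal blocks of $M(\Gamma)=(A-\omega)^{-1}$ are $f(RR^*/c_n)$ and $f(R^*R/c_n)$, where $f(t)=\omega/(t-\omega^2)$. This function is bounded and continuous on $[0,\infty)$, and $\int f\,dH=g(w)$. Thus \eqref{eq:hom} says precisely that $\|S[M(\Gamma)]-\Gamma\|_1\to0$. By \eqref{eq:crit},
\begin{equation}\label{eq:conv}
w\,m_n(w^2)\to g(w)\quad\text{almost surely, whenever }\Im w>\s .
\end{equation}

It remains to pass from \eqref{eq:conv} to measures. Almost surely, \eqref{eq:conv} holds at $w=iy$ for all rational $y>\s$. On this event, every vague subsequential limit $\mu$ of $\mu_{YY^*}$ has a Stieltjes transform with $iy\,m(-y^2)=g(iy)$ for these $y$. By the identity theorem, there is only one such $\mu$, and it is not random. By dominated convergence, its mass is
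\[
\lim_{y\to\infty}y^2m(-y^2)=\lim_{y\to\infty}\int\frac{-iy\,d\nu(s)}{s-iy-\s^2g(iy)}=1 .
\]
Hence $\mu_{YY^*}\to\mu$ weakly, almost surely.

For any probability measure on $[0,\infty)$ with Stieltjes transform $m$, the function $w\,m(w^2)$ maps $\C^+$ analytically into $\C^+$, just as $h$ does. Substituting $g=w\,m(w^2)$ into \eqref{eq:g} and dividing by $w$ gives \eqref{eq:DS} at $z=w^2$. For our $\mu$ this identity holds at the points $w=iy$ above, and therefore for all $w\in\C^+$. Conversely, if a probability measure on $[0,\infty)$ satisfies \eqref{eq:DS}, then $w\,m(w^2)$ satisfies \eqref{eq:g} on all of $\C^+$ by analytic continuation. It therefore equals $g(w)$ for $\Im w>\s$, which proves uniqueness.

Finally, fix any $\eta>0$ and work on the event of weak convergence. On $\{\Im z\ge\eta\}$ the functions $m_n-m$ tend to zero pointwise and are uniformly Lipschitz. By tightness, they vanish as $|z|\to\infty$ uniformly in $n$. So they tend to zero uniformly. They are bounded by $2/\eta$, which gives the convergence in $L^p$. \qed

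\subsection{Proof of Theorem \ref{thm:general}}

By Lemma \ref{lem:res}, the map $\Gamma\mapsto S[M(\Gamma)]$ sends $\mathcal D$ to itself. Since
\[
M(\Gamma)-M(\Gamma')=\s^2M(\Gamma)(\Gamma-\Gamma')M(\Gamma'),
\]
it is a contraction in the operator norm, with constant $\s^2/\eta^2$. Apply \eqref{eq:crit} to its unique fixed point. \qed

\begin{rem}
The law of $\xi$ enters the estimates only through $\eps_n$. It may therefore depend on $n$, provided that $|\xi|^2$ is uniformly integrable. A uniform bound on the fourth moment, or a uniform Poincar\'e inequality, is enough.
\end{rem}

\section{Proof of Proposition \ref{prop:counter}}\label{sec:counter}

A diagonal matrix is a band matrix, and $H$ has compact support. Gaussian variables have all moments and satisfy a Poincar\'e inequality. Also $n/c_n^2\to0$ and $(\log n)^2/c_n\to0$. So the hypotheses of \cite{JS} hold.

Let $n$ be even and large, and split the indices into their first and second halves. Whenever $k\in I_j$ and $j$ lie in different halves, move $x_{jk}$ within its row to the column that lies in the half of $j$ and is congruent to $k$ modulo $n/2$. This changes at most $4b_n=o(n)$ rows of $Y$. By Lemma \ref{lem:rank}, it does not affect the limiting ESD.

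The new matrix is a direct sum of two periodic band models of size $n/2$, each with a scalar deterministic part. Theorem \ref{thm:main} applies to each of them. Hence $\mu_{YY^*}\to\frac12(\mu^{(0)}+\mu^{(5/3)})$ almost surely, where $\mu^{(t)}$ is the solution of \eqref{eq:DS} for $H=\delta_t$.

By continuity, \eqref{eq:DS} extends to $z=-1/12$, where the Stieltjes transform of a probability measure on $[0,\infty)$ is positive. For $H=\delta_t$ it becomes
\[
\frac{tm}{1+m}+\frac{m(1+m)}{12}=1 .
\]
The left side increases with $m>0$. The positive root is $m=3$ for $t=0$, and $m=1$ for $t=5/3$. So the limit of $\mu_{YY^*}$ has $m(-1/12)=2$. With this value and $H=\frac12(\delta_0+\delta_{5/3})$, the right side of \eqref{eq:DS} equals
\[
\frac12\cdot\frac1{1/4}+\frac12\cdot\frac1{5/9+1/4}=2+\frac{18}{29},
\]
which is not $2$. \qed

\begin{rem}
Even the existence of a limit can fail. For odd $n$, let the diagonal of $R$ alternate between $0$ and $\sqrt{5c_n/3}$ instead. This arrangement is locally homogeneous with the same $H$, so the limits along odd and even $n$ differ. A similar example, for a dense matrix with a block variance profile, is given in \cite[Section 3.1]{HLN}.
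\end{rem}

\section{Proof of Theorem \ref{thm:nec}}\label{sec:nec}

We expand the difference between \eqref{eq:MDE} and \eqref{eq:g} to second order. The first-order coefficient does not depend on $\s$. The leading part of the second-order coefficient is a sum of squares that measures the failure of \eqref{eq:hom}.

\subsection{Truncation of $R$}

Choose $L\ge1$ with $H([L^2,\infty))=0$, and replace by zero those singular values of $R/\sqrt{c_n}$ that exceed $L$. By (c) there are $o(n)$ of them. This changes $Y$ by a matrix of rank $o(n)$, which does not affect the limiting ESD (Lemma \ref{lem:rank}). It changes $f(P)$ in \eqref{eq:hom} by a matrix of trace norm $o(n)$, which affects neither (c) nor \eqref{eq:hom}. We may therefore assume that $\|A\|\le L$.

Put $T[P]=S[P]-\av{P}I$. By \eqref{eq:S},
\[
\av{P\,T[P']}=\av{T[P]\,P'},\qquad\|T[P]\|_2\le\|P\|_2 .
\]
If $\|T[A^k]\|_2\to0$ for all $k$, then the even powers give \eqref{eq:hom} for polynomials. Uniform approximation on $[0,L^2]$ then gives it for all $f$.

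Suppose instead that this fails, and let $k\ge1$ be the smallest exponent for which it does. The matrix $D=T[A^k]$ is real, diagonal and uniformly bounded. Passing to a subsequence, we may assume that $\av{D^2}\to\rho>0$.

\subsection{An identity for each value of $\s$}

Fix $\omega=iy$ with $y$ large, and put $Q=(A-\omega)^{-1}$ and $g=h(\omega)$. Neither depends on $\s$, and $\av{Q}\to g$ by (c).

Let $\s$ be either of the two given values, and put $w=\omega-\s^2g$. Since $|g|\le1/y$, we have $\Im w\ge y/2>\s$ for large $y$, and $g$ is the solution $g(w)$ of \eqref{eq:g}. Let $\Gamma$ solve \eqref{eq:MDE}, and put $M=M(\Gamma)$ and $\Delta=\Gamma-gI$. The hypothesis, together with the uniqueness argument of Section \ref{sub:main}, gives $w\,\E m_n(w^2)\to g$. Hence $\av{M}=\av{\Gamma}\to g$ by Theorem \ref{thm:general}. As $n\to\infty$ with $y$ fixed, we thus have
\begin{equation}\label{eq:three}
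M=Q+\s^2Q\Delta M,\qquad \Delta=T[M]+o(1)I,\qquad\av{M-Q}=o(1).
\end{equation}
These relations and the symmetry of $T$ give
\begin{align}
o(1)=\av{Q\Delta M}&=\av{\Delta Q^2}+\s^2\av{Q\Delta Q\Delta M}\nonumber\\
&=\av{M\,T[Q^2]}+\s^2\av{Q\Delta Q\Delta M}+o(1)\nonumber\\
&=\av{Q\,T[Q^2]}+\s^2\Big(\av{Q\Delta M\,T[Q^2]}+\av{Q\Delta Q\Delta M}\Big)+o(1).\label{eq:second}
\end{align}

\subsection{Estimates for large $y$}

For a matrix or scalar $Z$, write $Z=O(y^{-r})$ if $\limsup_n\|Z\|_2\le Cy^{-r}$ for all large $y$, with $C$ independent of $y$. Expand $Q$ and $Q^2$ in powers of $A/\omega$. By the minimality of $k$,
\[
T[Q]=-\omega^{-k-1}D+O(y^{-k-2}),\qquad T[Q^2]=(k+1)\omega^{-k-2}D+O(y^{-k-3}).
\]
We have $\|Q\|\le1/y$ and $\|M\|\le2/y$. So \eqref{eq:three} gives $\|\Delta-T[Q]\|_2\le2\s^2y^{-2}\|\Delta\|_2+o(1)$, and hence
\[
\Delta=-\omega^{-k-1}D+O(y^{-k-2}).
\]
Also $\|\Delta\|\le3/y$. Therefore both $Q+\omega^{-1}I=\omega^{-1}QA$ and $M+\omega^{-1}I=\omega^{-1}M(A-\s^2\Delta)$ have operator norm at most $Cy^{-2}$. By the Cauchy--Schwarz inequality for $\av{\cdot}$,
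\begin{align*}
\av{Q\Delta M\,T[Q^2]}&=-(k+1)\rho\,\omega^{-2k-5}+O(y^{-2k-6}),\\
\av{Q\Delta Q\Delta M}&=-\rho\,\omega^{-2k-5}+O(y^{-2k-6}).
\end{align*}
Substituting into \eqref{eq:second}, we obtain
\[
\av{Q\,T[Q^2]}=\s^2(k+2)\rho\,\omega^{-2k-5}+O(y^{-2k-6}).
\]
The left side is the same for the two values $\s_1\ne\s_2$. Subtracting gives $(\s_1^2-\s_2^2)(k+2)\rho=O(1/y)$. Letting $y\to\infty$ yields $\rho=0$, a contradiction. \qed

\section{Extension to non-periodic band matrices}\label{sec:nonper}

Deleting the entries of $X$ with $|j-k|>b_n$ changes at most $2b_n$ rows. By Lemma \ref{lem:rank}, Theorems \ref{thm:main} and \ref{thm:general} therefore hold for the resulting non-periodic matrix when $b_n=o(n)$.

This restriction is needed in Theorem \ref{thm:main} even for $R=0$ and $\s=1$. In that case the mean of $\E\mu_{YY^*}$ is $1-b_n(b_n+1)/(nc_n)$, while the Marchenko--Pastur law has mean $1$. On $[0,\infty)$, the mean of a weak limit is at most the lower limit of the means. So convergence to that law forces $b_n/n\to0$.

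\section{Two concentration results}\label{sec:conc}

This section proves \eqref{eq:two}, with the notation of Section \ref{sec:proof}. Only assumption (b) is used. The matrix $R$ and the point $w\in\C^+$ are arbitrary.

\begin{prop}\label{prop:var}
We have $\E\|S[G]-\E S[G]\|_2^2\le 8/(c_n\eta^2)$. Moreover, $\av{G}-\E\av{G}\to0$ almost surely.
\end{prop}

\begin{proof}
Let $\CF_l$ be generated by the first $l$ columns of $X$. Let $G^{(l)}$ be the resolvent obtained by replacing column $l$ of $X$ with an independent copy. Then
\[
G-\E G=\sum_{l=1}^n\E[G-G^{(l)}\mid\CF_l]
\]
is a sum of martingale differences. The replacement changes $V$ by a matrix of rank at most two, so Lemma \ref{lem:rank} gives $\sum_k|(G-G^{(l)})_{kk}|\le4/\eta$. Consequently each entry of $S[G-G^{(l)}]$ has modulus at most $4/(c_n\eta)$, and these moduli sum to at most $4/\eta$. Thus
\[
\|S[G-G^{(l)}]\|_2^2\le\frac1{2n}\cdot\frac4{c_n\eta}\cdot\frac4\eta=\frac8{nc_n\eta^2}.
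\]
The first claim follows from Jensen's inequality and the orthogonality of martingale differences.

The martingale differences of $\av{G}$ are bounded by $2/(n\eta)$. Applying Lemma \ref{lem:azuma} to their real and imaginary parts gives $\Pb(|\av{G}-\E\av{G}|>t)\le4\exp(-n\eta^2t^2/16)$. The second claim follows from the Borel--Cantelli lemma.
\end{proof}

\begin{prop}\label{prop:row}
For every deterministic $2n\times2n$ matrix $B$ and every index $a$,
\[
\E\big|\big((V+\s^2S[G])GB\big)_{aa}\big|\le K\eps_n\|B\|.
\]
\end{prop}

\begin{proof}
Assume $\|B\|\le1$. Let $e$ be the $a$th coordinate vector, and put $u=Be$ and $v=Ve$. The coordinates of $v$ in $J_a$ are iid and centred, with variance $\s^2/c_n$, and its other coordinates vanish. Since $V_{aa}=0$, the matrix $V'=V-ve^*-ev^*$ is $V$ with row and column $a$ set to zero. Hence $G'=(A+V'-w)^{-1}$ is independent of $v$.

The entry to be estimated is $v^*Gu+\s^2S[G]_{aa}\,e^*Gu$. By the resolvent identity $G=G'-G'(ve^*+ev^*)G$, it equals
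\begin{equation}\label{eq:row}
v^*G'u\;-\;(v^*G'e)(v^*Gu)\;+\;\big(\s^2S[G]_{aa}-v^*G'v\big)\,e^*Gu .
\end{equation}
By independence, $\E|v^*G'u|^2$ and $\E|v^*G'e|^2$ are at most $\s^2/(c_n\eta^2)$. Also $\E|v^*Gu|^2\le\E\|v\|^2/\eta^2=\s^2/\eta^2$. By the Cauchy--Schwarz inequality, the first two terms of \eqref{eq:row} have $L^1$ norm at most $Kc_n^{-1/2}$.

In the third term, $|e^*Gu|\le1/\eta$. Apply Lemma \ref{lem:quad}, conditionally on $G'$, to the $J_a\times J_a$ submatrix of $G'$, and apply Lemma \ref{lem:rank} to $G-G'$. This gives
\[
\E\big|v^*G'v-\s^2S[G']_{aa}\big|\le\frac{3\s^2\eps_n}{\eta},\qquad\big|S[G']_{aa}-S[G]_{aa}\big|\le\frac4{c_n\eta}.
\]
So each term of \eqref{eq:row} has $L^1$ norm at most $K\eps_n$.
\end{proof}

\section{Appendix}\label{sec:app}

The following standard facts were used above. We write $\eta=\Im w>0$ and $\Im P=(P-P^*)/2i$.

\begin{lem}\label{lem:res}
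If $W$ is Hermitian and $\Gamma\in\mathcal D$, then $M=(W-w-\s^2\Gamma)^{-1}$ exists, $\|M\|\le1/\eta$, and $\Im M\ge0$.
\end{lem}

\begin{proof}
For every vector $u$ we have $|\Im\, u^*(W-w-\s^2\Gamma)u|\ge\eta\|u\|^2$. This gives the first two claims. The third follows from $\Im M=M(\eta+\s^2\Im\Gamma)M^*$.
\end{proof}

\begin{lem}[cf.\ {\cite[Lemma C.3]{BG}}]\label{lem:rank}
Let $G$ and $G'$ be the resolvents at $w$ of Hermitian matrices $W$ and $W'$ whose difference has rank at most $r$. Then $\sum_k|(G-G')_{kk}|\le2r/\eta$. In particular, a change of rank $r$ in $Y$ changes $w\,m_n(w^2)$ by at most $2r/(n\eta)$.
\end{lem}

\begin{proof}
The matrix $G-G'=G(W'-W)G'$ has rank at most $r$ and norm at most $2/\eta$. Its trace norm is thus at most $2r/\eta$, and the trace norm bounds the sum of the moduli of the diagonal entries. A change of rank $r$ in $Y$ is a change of rank $2r$ in $A+V$.
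\end{proof}

\begin{lem}\label{lem:quad}
Let $x$ be a vector of $c_n$ independent copies of $\xi$, or of $\bar\xi$. For every deterministic $c_n\times c_n$ matrix $P$,
\[
\E|x^*Px-\tr P|\le3c_n\eps_n\|P\|.
\]
\end{lem}

\begin{proof}
Assume $\|P\|\le1$. In the sum $\sum_{k\ne l}\bar x_kP_{kl}x_l$, terms belonging to different unordered pairs $\{k,l\}$ are orthogonal. Its second moment is therefore at most $2\sum_{k,l}|P_{kl}|^2\le2c_n$.

In the remaining sum $\sum_kP_{kk}(|x_k|^2-1)$, split $|x_k|^2$ according to whether $|x_k|\le c_n^{1/4}$, and centre both parts. The bounded parts are independent with variance at most $c_n^{1/2}$, so they contribute at most $c_n^{3/4}$ in $L^1$. The other parts contribute at most $2c_n\E[|\xi|^2\one_{\{|\xi|>c_n^{1/4}\}}]$. The three contributions add up to at most $3c_n\eps_n$.
\end{proof}

\begin{lem}[Azuma \cite{Azuma}]\label{lem:azuma}
If $Z_1,\dots,Z_n$ are real martingale differences with $|Z_l|\le d$, then for all $t>0$,
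\[
\Pb\Big(\Big|\sum_{l=1}^nZ_l\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2nd^2}\Big).
\]
\end{lem}

\end{document}
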